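# A Short Proof of the Lyapunov Hierarchy Bound for Learned Heuristic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An admissible heuristic can be learned by solving a linear program over a set of state features. Petrik and Zilberstein bounded the error of this heuristic, even without discounting, when the features contain a Lyapunov hierarchy. We give a short direct proof of their theorem, with a smaller constant. The proof merges the hierarchy into one explicit vector and adds a multiple of it to a lower bound on the value function. For layered problems, the same argument reduces the dependence on the number of layers from exponential to linear.

## Introduction

Heuristic search works best with estimates that are both admissible and close to the true values. Approximate linear programming (Schweitzer and Seidmann 1985) can produce such estimates from state features. Its standard analysis makes the best approximation feasible by shifting it along a single Lyapunov vector (de Farias and Van Roy 2003). Later work studies programs with relaxed constraints (Petrik and Zilberstein 2009; Lakshminarayanan, Bhatnagar, and Szepesvári 2017).

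To handle undiscounted search, Petrik and Zilberstein (2008), cited below as PZ, introduced hierarchies of Lyapunov vectors. Their main result, Theorem 2, bounds the maximal error of the learned heuristic. Their proof, the only one we know, is an induction. At each level it modifies the current heuristic, repairs one block of constraints, and estimates the error again. A lower bound is constructed separately, and the two errors are added.

We replace this process by one vector $w$ that satisfies one inequality. The vector does not depend on the rewards or on the value function. The heuristic is the lower bound plus a multiple of $w$, so the objective value can be read off directly.

The ingredients have precedents. Shifting along a Lyapunov vector is the idea of de Farias and Van Roy. The inequality for $w$ is a discounted form of Foster's (1953) drift condition, which is familiar in stochastic shortest path problems (Bertsekas and Tsitsiklis 1996; Hansson and Wahlberg 2026). Merging ordered criteria through growing weights is folklore, and our weights play the role of the successive corrections in PZ. The proofs below use no result from these works.

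One hypothesis needs comment. The features must span the constant vector. PZ state this assumption in their Theorem 1 and use it to prove Theorem 2, but omit it from the latter statement. We include it and show that the bound is false without it.

We first define the search problem and the linear program. We then prove the bound, and close with two special cases and the counterexample.

## Formal Framework

**Definition 1.** A *search problem* has a finite state set $\mathcal S$, with initial state $\sigma$ and goal $\tau$, and a finite action set. Taking action $a$ in a state $s\ne\tau$ earns the reward $r(s,a)$ and leads to a state $s'=t(s,a)$. We call $(s,a,s')$ a *transition*.

Fix a discount factor $\gamma\in(0,1]$. A path with rewards $r_0,r_1,\dots$ has return $\sum_k\gamma^k r_k$. As in PZ, every state $s$ is assumed to have a path to the goal with maximal return, denoted by $v^*(s)$. Thus $v^*(\tau)=0$, and every transition satisfies

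$$v^*(s)\ge r(s,a)+\gamma v^*(s'), \tag{1}$$

with equality along optimal paths. A heuristic $h$ is *admissible* if $h\ge v^*$.

Let $L$ be the column span of the feature matrix $M$, and let $e$ be the vector of ones. The best accuracy that the features allow is

$$\epsilon=\min_x\|v^*-Mx\|_\infty .$$

## Admissible Heuristics and Lower Bounds

Fix $\alpha\in[0,1]$ and write $\lambda=\alpha\gamma$. The error analysis of PZ assumes a complete set of samples. Each transition then has a best sampled return $v(s,a)\le v^*(s)$, with equality along optimal paths. Their linear program, Eq. (7) in PZ, seeks a heuristic $h\in L$ and a lower bound $\theta\in L$:

$$
\begin{aligned}
\text{minimize}\quad&\delta\\
\text{subject to}\quad&h(s)\ge\lambda h(s')+\alpha r(s,a)+(1-\alpha)v(s,a)\quad\text{for all transitions},\\
&h(\tau)\ge0,\qquad\theta\le v^*,\qquad h-\theta\le\delta e .
\end{aligned}\tag{2}
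$$

By Eq. (1), $v^*$ satisfies the transition constraints, with equality along optimal paths. The following proposition supplies an equality that PZ state as part of their theorem without a separate argument.

**Proposition 1.** *If $e\in L$ and Eq. (2) is feasible, then it has an optimal solution. In every optimal solution, $h$ is admissible and $\delta=\|h-v^*\|_\infty$.*

*Proof.* Take a feasible solution and let $g=h-v^*$. Then $g(\tau)\ge0$, and $g(s)\ge\lambda g(s')$ along optimal paths, so $g\ge0$. Since $g\le h-\theta$, we get $\delta\ge\|g\|_\infty$. The choice $\theta=h-\|g\|_\infty e$ attains this value with the same $h$. An optimum exists because the linear program is feasible and bounded below. □

## Approximation Bounds

It remains to exhibit one feasible solution with small $\delta$. A single vector in the span is enough for this.

**Lemma 1.** *Suppose that $e,w\in L$, that $w\ge e$, and that every transition satisfies*

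$$w(s)\ge1+\lambda w(s'). \tag{3}$$

*Then Eq. (2) has a feasible solution with $\delta=2\epsilon\|w\|_\infty$.*

*Proof.* Subtracting $\epsilon e$ from a best approximation of $v^*$ gives $\theta\in L$ with $v^*-2\epsilon e\le\theta\le v^*$. Set

$$h=\theta+2\epsilon w .$$

The error $g=h-v^*$ satisfies $0\le2\epsilon(w-e)\le g\le2\epsilon w$. Hence $h(\tau)\ge0$, and on every transition

$$g(s)\ge2\epsilon\,(w(s)-1)\ge2\epsilon\lambda w(s')\ge\lambda g(s').$$

Adding this to the transition constraint for $v^*$ gives the one for $h$. Finally, $h-\theta=2\epsilon w\le\delta e$. □

We now show that a hierarchy provides such a vector. The next definition is Definition 2 of PZ, written one row at a time.

**Definition 2 (Lyapunov hierarchy).** Partition the transitions into blocks $1,\dots,l$. Vectors $u^1,\dots,u^l\ge0$ form a *Lyapunov hierarchy*, with constants $\beta_i\in[0,1)$, if every transition in block $i$ satisfies

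$$u^i(s')\le\beta_i u^i(s),\qquad u^j(s')=0\quad\text{for all }j>i .$$

Let $\mathcal S_i\neq\emptyset$ be the states of block $i$, that is, the states where its transitions start. The goal has no transitions and may be assigned to a block or left out. Put

$$m_i=\min_{s\in\mathcal S_i}u^i(s),\qquad c_i=\frac{\|u^i\|_\infty}{(1-\lambda\beta_i)\,m_i}.$$

The bound of PZ divides by $m_i$, so we take $m_i>0$. Notice that $c_i\ge1$.

**Theorem 1.** *Suppose that $L$ contains $e$ and a Lyapunov hierarchy $u^1,\dots,u^l$. Then Eq. (2) has an optimal solution. In every optimal solution $(\hat h,\hat\theta,\delta)$, the heuristic $\hat h$ is admissible and*

$$
\delta=\|\hat h-v^*\|_\infty\;\le\;2\epsilon\prod_{i=1}^l(1+\lambda c_i)\;\le\;\left(1+\prod_{i=1}^l\frac{(1+\alpha\gamma)\|u^i\|_\infty}{(1-\alpha\gamma\beta_i)\,m_i}\right)2\epsilon .
$$

The last expression is the bound in Theorem 2 of PZ.

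*Proof.* Scale each $u^i$ so that $\|u^i\|_\infty=1$, which leaves $c_i$ unchanged. Let $p_i=\prod_{j\le i}(1+\lambda c_j)$, with $p_0=1$, and define

$$w=e+\sum_{i=1}^l d_iu^i,\qquad d_i=p_i-p_{i-1}=\lambda c_i\,p_{i-1}\ge0 .$$

The weights telescope, so $e\le w\le p_l\,e$.

Consider a transition in block $i$. At $s'$, the terms of $w$ before the $i$-th add up to at most $p_{i-1}$, and the terms after it vanish. Therefore

$$w(s')\le p_{i-1}+d_i\beta_iu^i(s),\qquad\text{while}\qquad w(s)\ge1+d_iu^i(s).$$

Since $u^i(s)\ge m_i$, it follows that

$$w(s)-\lambda w(s')\;\ge\;1+d_i(1-\lambda\beta_i)m_i-\lambda p_{i-1}\;=\;1 .$$

This is Eq. (3), so Lemma 1 and Proposition 1 give everything up to the first bound. The second bound follows from $1+\lambda c_i\le(1+\lambda)c_i$. □

## Special Cases and a Counterexample

Other choices of $w$ give further bounds with no additional work.

**Corollary 1.** *The optimal value of Eq. (2) satisfies the following bounds.*

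1. *If $e\in L$ and $\alpha\gamma<1$, then $\delta\le2\epsilon/(1-\alpha\gamma)$.*
2. *Suppose that the states are partitioned into layers $1,\dots,l$, that every transition leads to a lower layer, and that $L$ contains the indicator vectors of the layers. Then $\delta\le2l\epsilon$.*

*Proof.* For the first claim, apply Lemma 1 with $w=e/(1-\lambda)$. For the second, the indicators sum to $e$, and Lemma 1 applies with $w(s)$ equal to the index of the layer of $s$. □

The first claim is Theorem 1 of PZ with an additive term $2\epsilon$ removed. The second covers their principal example of a hierarchy, for which their bound is $2(1+2^l)\epsilon$ when $\alpha=\gamma=1$.

Finally, we show that the assumption $e\in L$ cannot be dropped from Theorem 1, even for the weaker bound. Let $\gamma=1$ and $\alpha=0$, and take the states $\sigma,s_0,\dots,s_5,\tau$. From $\sigma$, each $s_i$ can be reached in one step with reward $0$. Every action in $s_i$ leads to $\tau$, with reward $0$ for $i=0$ and reward $1$ otherwise. Let the features be the indicators of

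$$\{\tau\},\ \{s_0,s_1\},\ \{s_0,s_2\},\ \dots,\ \{s_0,s_5\},\ \{\sigma\}.$$

In this order, they form a hierarchy for the blocks $\{\tau\},\{s_0,s_1\},\{s_2\},\dots,\{s_5\},\{\sigma\}$, with all $\beta_i=0$ and $c_i=1$. Because $\epsilon\le\|v^*\|_\infty=1$, the bound of PZ would be $4\epsilon\le4$. However, every feasible $h$ has $h(s_i)\ge1$ for $i=1,\dots,5$, and so

$$h(s_0)=h(s_1)+\dots+h(s_5)\ge5 .$$

Since $\theta(s_0)\le v^*(s_0)=0$, both $\delta$ and $\|h-v^*\|_\infty$ are at least $5$.

## Conclusion

The error bound for Lyapunov hierarchies follows from a single drift inequality. Any vector $w\ge e$ in the span that satisfies it limits the error to $2\epsilon\|w\|_\infty$, and a telescoping sum builds such a vector from a hierarchy. This proves both theorems of PZ with smaller constants. It also shows that the basis does not need a feature for each level, since $e$ and $w$ alone ensure feasibility.
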